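\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,mathtools,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cl}{\operatorname{cl}}

\title{\bfseries Submodular and Weighted Maximization over Three or More
Matroids: Breaking the Ratios Three and Two}
\author{Claude}
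\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider maximization over the common independent sets of $p\ge3$
arbitrary matroids. The local search of Lee, Sviridenko and Vondr\'ak (2010)
has ratio $p+\eps$ for monotone submodular objectives and $p-1+\eps$ for
linear objectives. Recent algorithms do better when $p$ is large, but to our
knowledge the ratios $3$ and $2$ for three matroids have not been beaten.
For every fixed $p\ge3$, we give a deterministic polynomial-time algorithm
with ratios
\[
\frac{p+3}{2}-\delta_p+\eps\quad\text{(monotone submodular)},
\qquad
\frac{p+1}{2}-\delta_p+\eps\quad\text{(linear)},
\]
where $\delta_p=1/(900p^2)$. In particular, the ratios for three matroids
fall strictly below $3$ and $2$, and those for four matroids fall from $4$
and $3$ to below $3.5$ and $2.5$. The results hold for all $p$-matchoids.
The main tool is a multiple exchange lemma for matroid bases in which one
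outgoing element is prescribed. The algorithm evaluates only feasible sets,
and an adversarial error of $\xi$ in each value costs it at most $4k\xi$,
where $k$ bounds the size of a feasible set. It therefore gives full-bandit
algorithms with $\widetilde O(T^{2/3})$ approximation regret that play a
feasible set in every round.
\end{abstract}

\section{Introduction}

Many selection problems impose several independence requirements at once.
Given matroids $M_1,\ldots,M_p$ on a ground set $U$ of $n$ elements, let $\I$
be their family of common independent sets. We are interested in
\[
\OPT:=\max_{S\in\I}f(S),
\]
where $f$ is nonnegative, monotone and submodular. An algorithm has
\emph{ratio} $\beta$, or \emph{factor} $1/\beta$, if its output has value at
least $\OPT/\beta$.

For one matroid, the optimal factor $1-1/e$ is attained by continuous greedy
\citep{CCPV2011} and by a Poisson process of single-element exchanges
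\citep{Kulik2026}. \citet{Aggarwal2026} proved that this process tolerates
adversarial oracle errors and derived full-bandit learning guarantees from
it. That reduction passes the offline factor on to the learner, so with more
constraints the first question is how good an offline exchange algorithm can
be. For $p$ matroids, \citet{LSV2010} obtained ratio $p+\eps$, and ratio
$p-1+\eps$ when $f$ is linear. Much better ratios have long been known when
conflicts between elements are pairwise, as in set packing: $(p+1)/2+\eps$
for linear objectives \citep{Berman2000} and $(p+3)/2+\eps$ for submodular
ones \citep{Ward2012}. For general matroids, the leading term $p/2$ was
reached only recently \citep{SingerThiery2026}. We show that general matroids
admit ratios strictly below those of Berman and Ward for every $p\ge3$.

\paragraph{Offline guarantees.}
Put $\delta_p=1/(900p^2)$ and $\beta_p=(p+1)/2-\delta_p$. Suppose that
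feasible sets have at most $k$ elements and that every value query is
answered within an additive error $\xi\ge0$. For fixed $p\ge3$, our algorithm
runs in time polynomial in $n$ and $1/\eps$ and returns $A\in\I$ with
\begin{equation}
f(A)\ge
\begin{cases}
\bigl(\frac1{\beta_p+1}-\eps\bigr)\OPT-4k\xi,&f\text{ monotone submodular},\\[1mm]
\bigl(\frac1{\beta_p}-\eps\bigr)\OPT-4k\xi,&f\text{ linear}
\end{cases}
\label{eq:intro}
\end{equation}
(Theorems~\ref{thm:main} and~\ref{thm:linear}). With exact values, this
improves both bounds of \citet{LSV2010} for every $p\ge3$. For $p\ge4$ the
improvement exceeds $(p-3)/2$. For $p=3$ it is numerically small: we obtain
$3-10^{-4}$ and $2-10^{-4}$. The second of these ratios is below the
integrality gap of the standard linear relaxation.

\paragraph{Claws in general matroids.}
Berman's local search maximizes the sum of \emph{squared} weights. Its
analysis divides an optimal solution into claws. The elements of a claw all
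conflict with the same element of the current solution, so one removal serves
all of them. In a matroid, elements that can be exchanged separately need not
be exchangeable together. The theorem of \citet{GreeneMagnanti1975} does
supply disjoint removal sets for any given partition of the optimum. However,
claws are defined through their removal sets, so the partition cannot be
fixed first.

We construct the partition and the removal sets together.
Lemma~\ref{lem:anchor} shows that a multiple exchange can be made to remove a
prescribed element $a$ whenever the incoming set contains exactly one
symmetric exchange partner of $a$. If the partners of $a$ in the different
matroids form disjoint sets, choosing one from each produces a claw.
Otherwise a single element is a partner in two matroids, and this coincidence
pays for treating that element alone. This argument already gives ratio
$(p+1)/2$ (Corollary~\ref{cor:claw}).

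\paragraph{Going below the claw bound.}
If the claw bound is nearly tight, most claws contain a \emph{private}
element, which has a significant conflict in only one matroid. Such elements
can refill the space left by a removal, and so they make other insertions
almost free. The difficulty is that they may have light conflicts in the
other matroids, and that light conflicts can combine into heavy ones. We
prevent this by building the claws in a minor that changes with the weight
scale. At each scale, the light conflicts are contracted. The private
elements then give a second inequality (Lemma~\ref{lem:second}), which rules
out near-tightness.

\paragraph{Resilience and full-bandit learning.}
The algorithm gives each element a weight when it is inserted and never
revises that weight. Its progress measure is therefore valid for any oracle,
its query budget is deterministic, and it does not need to know $\xi$. All
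its queries are feasible sets. These properties give the learning guarantee
of Corollary~\ref{cor:cmab}.

\section{Related Work}

Table~\ref{tab:related} collects the closest offline results.

\subsection{Maximization under Several Matroid Constraints}

Greedy has ratio $p+1$ \citep{FNW1978}. \citet{LSV2010} improved on it by
using alternating paths in two of the matroids. For unit weights,
\citet{LSV2013} obtained $p/2+\eps$. For three matroids and arbitrary
weights, \citet{LOSZ2020} obtained ratio $2$ relative to the linear
relaxation. A recent sequence of papers combines greedy selection with local
search to reduce the coefficient of $p$
\citep{SingerThiery2025,FeldmanWard2026,SingerThiery2026}. These papers also
cover matroid $p$-parity, which our theorem does not. The approximability of
$p$-matroid intersection is further studied in a recent preprint
\citep{Settling2026}. Our results concern fixed $p$, and we claim no
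improvement of the leading coefficient $1/2$. If time exponential in the
solution size is allowed, the factor $1-1/e-\eps$ is attainable
\citep{Inamdar2027}.

We use several earlier ideas. Squared weights and claws are due to
\citet{Berman2000}. \citet{Ward2012} extended them to submodular objectives
by taking ordered marginal values as weights. Weights fixed at insertion
appear in the streaming algorithms of \citet{ChakrabartiKale2015}. For set
packing, \citet{Neuwohner2021} first beat Berman's ratio by examining its
nearly tight instances, and \citet{ThieryWard2023} obtained a much larger
improvement. Our treatment of private elements follows this strategy. It also
draws on \citet{LSV2013}, who contract the nonconflicting parts of such
elements in the unweighted problem. The proof of Lemma~\ref{lem:anchor} uses
the matroid partition approach to multiple exchange of \citet{Woodall1974}.
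\citet{OkiSchwarcz2025} study a different extension of multiple exchange, in
which both exchanged sets may be enlarged.

\begin{table}[t]
\centering\small
\caption{Polynomial-time approximation ratios for fixed $p\ge3$, with
arbitrarily small additive terms omitted.}
\label{tab:related}
\begin{tabular}{@{}llll@{}}
\toprule
Paper & Constraint & Linear & Monotone submodular\\
\midrule
\citet{Berman2000,Ward2012} & $p$-set packing & $(p+1)/2$ & $(p+3)/2$\\
\citet{LSV2010} & $p$ matroids & $p-1$ & $p$\\
\citet{LOSZ2020} & $3$ matroids & $2$ & --\\
\citet{FeldmanWard2026} & $p$ matroids & $(p+1)\ln2$ & $0.819p+O(\sqrt p)$\\
\citet{SingerThiery2026} & $p$ matroids & $p/2+o(p)$ & $p/2+o(p)$\\
\textbf{This work} & $p$ matroids & $(p+1)/2-\delta_p$ & $(p+3)/2-\delta_p$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Offline-to-Online Learning}

\citet{Nie2023} and \citet{Fourati2024} turn offline algorithms that tolerate
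oracle errors into algorithms for stochastic combinatorial multi-armed
bandits (CMAB). \citet{Aggarwal2026} applies this method to one matroid, for
monotone and non-monotone rewards, and lets exploration violate the
constraint by one element. \citet{WanZhang2026} treat monotone adversarial
rewards over one matroid using only feasible actions. We use the reduction of
\citet{Nie2023}; what is new here is the offline algorithm supplied to it.

\section{Problem Setup and Resilience}

A \emph{$p$-matchoid} consists of matroids $M_i$ on ground sets
$U_i\subseteq U$, with each element of $U$ in at most $p$ of the sets $U_i$.
A set $S$ is feasible, written $S\in\I$, if $S\cap U_i$ is independent in
$M_i$ for every $i$. The intersection of $p$ matroids is the case
$U_1=\cdots=U_p=U$. Throughout, $p\ge3$ is fixed. The algorithm has a
feasibility oracle and knows a bound $k\in\{1,\ldots,n\}$ on the size of a
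feasible set. The choice $k=n$ is always allowed.

The objective $f:2^U\to\mathbb R_{\ge0}$ is monotone and submodular. We write
$S+e$ for $S\cup\{e\}$, $S-e$ for $S\setminus\{e\}$, and $f(e\mid S)$ for
$f(S+e)-f(S)$. For weights $w$ we write $w(S)=\sum_{e\in S}w(e)$ and
$w^2(S)=\sum_{e\in S}w(e)^2$.

\subsection{Controlled Oracle}

Following \citet{Aggarwal2026}, we call $\widehat f$ a
\emph{$\xi$-controlled oracle} if $|\widehat f(S)-f(S)|\le\xi$ for all $S$.
Nothing else is assumed about $\widehat f$. Its marginal values are within
$2\xi$ of those of $f$, and $\xi=0$ is the usual value-oracle model. A
guarantee of the form \eqref{eq:intro}, together with a query bound that does
not depend on $\xi$, is called \emph{resilience}.

\subsection{Stable Pairs}

Most of the analysis concerns the following notion, which does not involve
$f$.

\begin{definition}[Stability]
Let $A,O$ be disjoint feasible sets and let $w:A\cup O\to\mathbb R_{\ge0}$.
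The pair $(A,O)$ is \emph{$L$-stable} if $w^2(B)\le w^2(R)$ whenever
$B\subseteq O$, $|B|\le L$, $R\subseteq A$, and $(A\setminus R)\cup B$ is
feasible.
\end{definition}

\section{Algorithm and Exchange Properties}

\subsection{Local Search with Fixed Labels}

Fix an order $<$ on $U$, and let $B_{<b}$ be the set of elements of $B$ that
precede $b$. An \emph{$L$-swap} at $A\in\I$ is a pair $(B,R)$ with
\[
B\subseteq U\setminus A,\qquad R\subseteq A,\qquad |B|\le L,\qquad
|R|\le p|B|,\qquad (A\setminus R)\cup B\in\I.
\]
For $\eta>0$, let $\lfloor z\rfloor_\eta=\eta\lfloor\max\{z,0\}/\eta\rfloor$.
Algorithm~\ref{alg:main} keeps a feasible set $A$ and a label $\ell(a)$ for
each $a\in A$. An $L$-swap \emph{offers} each $b\in B$ the label
\begin{equation}
\ell'(b)=\Bigl\lfloor\min\bigl\{d,\
\widehat f\bigl(b\mid(A\setminus R)\cup B_{<b}\bigr)\bigr\}\Bigr\rfloor_\eta,
\label{eq:offer}
\end{equation}
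where $d$ and $\eta$ are set at the start of the algorithm.

\begin{algorithm}[ht]
\caption{Local search with fixed labels}
\label{alg:main}
\begin{algorithmic}[1]
\Require Oracle $\widehat f$, swap size $L$, accuracy $\eps\in(0,1/2]$
\State $d\gets\max\bigl(\{0\}\cup\{\widehat f(\{e\}):\{e\}\in\I\}\bigr)$;
       if $d=0$, \Return $\varnothing$
\State $\eta\gets\eps d/k$, $A\gets\varnothing$
\While{some $L$-swap $(B,R)$ has $\sum_{b\in B}\ell'(b)^2>\sum_{a\in R}\ell(a)^2$}
  \State $A\gets(A\setminus R)\cup B$, and $\ell(b)\gets\ell'(b)$ for $b\in B$
\EndWhile
\State \Return $A$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Query budget]
\label{lem:budget}
For every oracle $\widehat f$, Algorithm~\ref{alg:main} performs at most
$k^3/\eps^2$ swaps and evaluates only feasible sets. For fixed $p$ and $L$ it
makes $O(n^Lk^{pL+3}\eps^{-2})$ oracle calls.
\end{lemma}

\begin{proof}
The sum $\sum_{a\in A}\ell(a)^2$ is a multiple of $\eta^2$. It increases with
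each swap and never exceeds $kd^2$. There are $O(n^Lk^{pL})$ candidate swaps
in an iteration. Each is tested for feasibility first, and the sets evaluated
in \eqref{eq:offer} are subsets of $(A\setminus R)\cup B$.
\end{proof}

\subsection{Classical Exchange Theorems}

Let $X,Y$ be bases of a matroid and let $a\in X\setminus Y$. An element
$y\in Y\setminus X$ is a \emph{partner} of $a$ if both $X-a+y$ and $Y-y+a$
are bases. We use the following known results.

\begin{proposition}
\label{prop:classical}
Let $X,Y$ be bases of a matroid.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Every $a\in X\setminus Y$ has a partner \citep{Brualdi1969}.
\item There is a bijection $\pi:Y\setminus X\to X\setminus Y$ such that
$X-\pi(y)+y$ is a base for every $y\in Y\setminus X$ \citep{Brualdi1969}.
\item For every $B\subseteq Y\setminus X$ there is $R\subseteq X\setminus Y$
such that $(X\setminus R)\cup B$ and $(Y\setminus B)\cup R$ are bases
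\citep{Greene1973,Woodall1974}.
\end{enumerate}
\end{proposition}

\begin{proposition}[Matroid partition; \citealp{EdmondsFulkerson1965}]
\label{prop:partition}
Let two matroids on the same ground set have rank functions $\rk_1,\rk_2$.
If $\rk_1(Z)+\rk_2(Z)\ge|Z|$ for every subset $Z$, then the ground set can be
partitioned into an independent set of the first matroid and an independent
set of the second.
\end{proposition}

\subsection{Multiple Exchange with a Prescribed Element}

\begin{lemma}[Anchored exchange]
\label{lem:anchor}
Let $X,Y$ be disjoint bases of a matroid $N$, and let $a\in X$. Suppose that
$B\subseteq Y$ contains exactly one partner of $a$. Then there is
$R\subseteq X$ with $a\in R$ such that $(X\setminus R)\cup B$ and
$(Y\setminus B)\cup R$ are bases.
\end{lemma}

\begin{proof}
Let $\rho$ be the rank of $N$ and let $y$ be the partner in $B$. Put
$\bar B=Y\setminus B$ and $B_0=B\cap\cl(X-a)$. The partners of $a$ are the
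elements of $Y$ that belong to the unique circuit in $Y+a$ and lie outside
$\cl(X-a)$. This circuit therefore contains $y$ and is contained in
$(\bar B\cup B_0)+a+y$. Hence
\begin{equation}
y\in\cl\bigl((\bar B\cup B_0)+a\bigr),\qquad y\notin\cl(X-a).
\label{eq:y}
\end{equation}
For $Z\subseteq X-a$, put $V=(Z\cup\bar B\cup B_0)+a$. Submodularity of rank
gives
\begin{align*}
\rk\bigl((Z\cup\bar B)+a\bigr)+\rk(Z\cup B_0)&\ge\rk(V)+|Z|,\\
\rk(V+y)+\rk(Z\cup B)&\ge\rho+\rk\bigl((Z\cup B_0)+y\bigr).
\end{align*}
By \eqref{eq:y}, $\rk(V+y)=\rk(V)$ and
$\rk((Z\cup B_0)+y)=\rk(Z\cup B_0)+1$. Adding the two inequalities yields
\begin{equation}
\rk\bigl((Z\cup\bar B)+a\bigr)+\rk(Z\cup B)\ge|Z|+\rho+1.
\label{eq:partition}
\end{equation}

The sets $\bar B+a\subseteq Y-y+a$ and $B$ are independent, and their sizes
sum to $\rho+1$. Thus \eqref{eq:partition} is the condition of
Proposition~\ref{prop:partition} for the restrictions of $N/(\bar B+a)$ and
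$N/B$ to $X-a$. We obtain a partition $X-a=R'\cup X'$ for which
$(R'\cup\bar B)+a$ and $X'\cup B$ are independent. Their sizes sum to
$2\rho$, so both are bases. Take $R=R'+a$.
\end{proof}

\begin{remark}[Uniqueness is needed]
Let $X=\{x_1,x_2,x_3\}$ be a basis of a vector space, and let $Y$ consist of
$y_1=x_1+x_2$, $y_2=x_1+x_2+x_3$ and $y_3=x_2+x_3$. Both elements of
$B=\{y_1,y_2\}$ are partners of $x_2$. Yet the only set $R$ satisfying
Proposition~\ref{prop:classical}(c) is $\{x_1,x_3\}$.
\end{remark}

\section{Analysis of the Main Algorithm}

Until Section~\ref{sec:combine}, fix an $L$-stable pair $(A,O)$ with
$L\ge p$. Put $W=w(A)$, $A_i=A\cap U_i$ and $O_i=O\cap U_i$.

We may assume that $A_i$ and $O_i$ are bases of $M_i$ and that
$U_i=A_i\cup O_i$. To arrange this, restrict $M_i$ to $A_i\cup O_i$ and add
$|A_i|+|O_i|$ new coloops of weight zero that belong to no other matroid. Put
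$|O_i|$ of them into $A$ and the rest into $O$, and truncate to the original
value of $|A_i|+|O_i|$. Deleting the new elements from a feasible set leaves
a set that was feasible before, so stability is preserved. An element of $O$
that lies in no matroid has weight zero by stability, and we delete it.

A \emph{slot} of an element $e$ is a pair $(e,i)$ with $e\in U_i$, and its
weight is $w(e)$. The slots of the elements of $A$ have total weight at most
$pW$.

\subsection{Decomposition into Groups}
\label{sec:decomposition}

Fix $\gamma\in[0,1)$. The following procedure is used only in the analysis.
It assigns each element of $O$ to a group and builds a bijection
$\pi_i:O_i\to A_i$ for every $i$. It maintains sets
$D_i\subseteq H_i\subseteq A_i$ of \emph{spent} and \emph{admitted} elements,
and a set $F_i\subseteq O_i$ of \emph{dormant} elements. Let $E_i$ always
denote the set of unassigned elements of $O_i\setminus F_i$. Initially
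$D_i=H_i=\varnothing$ and $F_i=O_i$. The invariant is that
\begin{equation}
H_i\cup F_i\quad\text{and}\quad D_i\cup E_i\cup F_i
\quad\text{are bases of }M_i.
\label{eq:invariant}
\end{equation}
Thus $X_i:=H_i\setminus D_i$ and $E_i$ are disjoint bases of
$N_i:=M_i/(D_i\cup F_i)$.

List $A$ in order of nonincreasing weight. For each $a$ in this order, put
$\theta=w(a)$ and perform two steps.

\emph{Step 1: admission.} Take the elements $e\in A$ with
$w(e)\ge\gamma\theta$ that have not yet been admitted, one at a time and in
list order. For each slot $(e,i)$, the set $H_i+e$ is independent, so the
circuit of $e$ in the base $H_i\cup F_i$ contains some $o\in F_i$. Add $e$ to
$H_i$, delete $o$ from $F_i$, and record $x_i(o):=w(e)$. The first set in
\eqref{eq:invariant} is still a base.

If $o$ is unassigned, it enters $E_i$, and the second set is unchanged. If
$o$ is already assigned, the second set loses an element. Augment it from the
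first base by some $e'\in H_i\setminus D_i$, add $e'$ to $D_i$, and put
$\pi_i(o):=e'$. Since $e$ is a lightest admitted element,
\begin{equation}
w(\pi_i(o))\ge x_i(o).
\label{eq:dormant}
\end{equation}

\emph{Step 2: grouping.} The element $a$ has now been admitted. Repeat the
following while $I:=\{i:a\in X_i\}$ is nonempty. For $i\in I$, let
$S_i\subseteq E_i$ be the set of partners of $a$ for the bases $X_i,E_i$ of
$N_i$. It is nonempty by Proposition~\ref{prop:classical}(a).
\begin{itemize}[itemsep=0pt]
\item If some $o$ belongs to two of the sets $S_i$, put $B=\{o\}$.
\item Otherwise the sets $S_i$ are disjoint. Let $B$ consist of one element
from each of them. We call such a group a \emph{claw}.
\end{itemize}
For every matroid $M_i$, put $B_i=B\cap E_i$ and choose $R_i\subseteq X_i$ so
that $(X_i\setminus R_i)\cup B_i$ and $(E_i\setminus B_i)\cup R_i$ are bases
of $N_i$. If $i\in I$ and $|B\cap S_i|=1$, use Lemma~\ref{lem:anchor} to
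ensure that $a\in R_i$. Otherwise use Proposition~\ref{prop:classical}(c). By
Proposition~\ref{prop:classical}(b) we can define a bijection
$\pi_i:B_i\to R_i$ such that
\begin{equation}
\bigl((H_i-\pi_i(o))\cup F_i\bigr)+o\quad\text{is a base of }M_i
\qquad(o\in B_i).
\label{eq:single}
\end{equation}
Assign the elements of $B$ to a new group with \emph{center} $a$, put
$\theta(o):=\theta$ for $o\in B$, and add $R_i$ to $D_i$. This preserves
\eqref{eq:invariant} and makes $I$ smaller.

\medskip
At the end $D_i=A_i$, so $E_i=F_i=\varnothing$. Hence all of $O$ is assigned,
every $x_i(o)$ is defined, and every $\pi_i$ is a bijection. When $\gamma=0$,
all of $A$ is admitted at once and nothing is dormant during Step 2.

A slot $(o,i)$ of an element of a group $B$ is \emph{active} if $o\in B_i$,
and \emph{dormant} otherwise. Every element of $B$ has an active slot, and
\eqref{eq:dormant} holds for every dormant slot. The slots $(e,i)$ with
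$e\in R_i$ are the \emph{center slots} of the group if $e=a$, and its
\emph{side slots} otherwise. Together they are as numerous as the active
slots. For $t\ge0$ define
\[
H_i(t)=\{e\in A_i:w(e)\ge t\},\qquad F_i(t)=\{o\in O_i:x_i(o)<t\}.
\]

\begin{lemma}[Structure of the decomposition]
\label{lem:structure}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The set $H_i(t)\cup F_i(t)$ is a base for all $t\ge0$. During Step 2,
$H_i=H_i(\gamma\theta)$ and $F_i=F_i(\gamma\theta)$.
\item The side slots of a group with center weight $\theta$ have weights in
$[\gamma\theta,\theta]$.
\item A claw $B$ has $|B|$ center slots, and any other group $B$ has at least
$|B|+1$. Each $a\in A$ is the center of at most one claw. Moreover,
$\sum_{o\in O}\theta(o)\le pW$.
\item For all $t\ge0$, the set
$\{e\in A_i:w(e)>t\}\cup\{o\in O_i:\theta(o)\le t\}$ is independent.
\end{enumerate}
\end{lemma}

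\begin{proof}
Part (a) follows from \eqref{eq:invariant}, because elements are admitted in
order of weight. For (b), the elements of $R_i$ are admitted, and all slots
of elements that precede the center have been spent. For (c), a claw spends
all $|I|$ remaining slots of its center, while any other group has one
element and spends at least two. So the groups centered at $a$ contain at
most $p$ elements in total. For (d), consider the moment when exactly the
elements heavier than $t$ have been processed. The set in question is then
contained in $D_i\cup E_i\cup F_i$.
\end{proof}

The exchanges above ignore the elements that have not been admitted. The next
lemma bounds the cost of taking them into account.

\begin{lemma}[Light removals]
\label{lem:repair}
Let $B\subseteq O$ with $|B|\le L$, let $R\subseteq A$, and let $t\ge0$. If
$(H_i(t)\setminus R)\cup(B\cap U_i)$ is independent for every $i$, then
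$w^2(B)\le w^2(R)+p|B|t^2$.
\end{lemma}

\begin{proof}
Augment the given independent set from $A_i\setminus R$ for as long as
possible. At most $|B\cap U_i|$ elements of $A_i\setminus R$ are left out,
and each has weight less than $t$. Add these elements to $R$, for all $i$,
and apply stability.
\end{proof}

\subsection{The Claw Inequality}

Consider a group $B$ of size $m\le p$ whose center has weight $\theta$. Sums
marked ``side'' and ``dorm'' range over its side slots $(e,i)$ and its
dormant slots $(o,i)$. When the group is formed,
$(H_i\setminus R_i)\cup F_i\cup B_i$ is a base that contains $B\cap U_i$.
Lemma~\ref{lem:repair}, with $R=\bigcup_iR_i$ and $t=\gamma\theta$, gives
\begin{equation}
\lambda_B:=\theta^2+\sum_{\rm side}w(e)^2+pm\gamma^2\theta^2-w^2(B)\ge0.
\label{eq:lambda}
\end{equation}
In particular, $w(o)=0$ whenever $\theta(o)=0$. For $\theta>0$ define
\begin{equation}
\sigma_B:=\frac1\theta\Bigl(\lambda_B+\sum_{\rm side}w(e)(\theta-w(e))
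+\sum_{o\in B}(\theta-w(o))^2\Bigr)+\sum_{\rm dorm}x_i(o).
\label{eq:sigma}
\end{equation}
Every term here is nonnegative. If $w(a)>0$, the \emph{slack} $s(a)$ is the
sum of $\sigma_B$ over the groups centered at $a$, plus $w(a)$ if none of
these groups is a claw. If $w(a)=0$, put $s(a)=0$. Let
$\Delta=\sum_{a\in A}s(a)\ge0$.

\begin{lemma}[Claw inequality]
\label{lem:first}
We have $2w(O)+\Delta\le(p+1+p^2\gamma^2)W$.
\end{lemma}

\begin{proof}
Substituting \eqref{eq:lambda} into \eqref{eq:sigma} gives the identity
\[
2w(B)+\sigma_B=(m+1)\theta+\sum_{\rm side}w(e)+\sum_{\rm dorm}x_i(o)
+pm\gamma^2\theta.
\]
By Lemma~\ref{lem:structure}(c) and \eqref{eq:dormant}, the first three terms
on the right sum to at most $\sum_{o\in B}\sum_{i:\,o\in U_i}w(\pi_i(o))$,
plus $\theta$ if $B$ is a claw. Now sum over all groups with $\theta>0$. The
terms $w(\pi_i(o))$ total at most $pW$, because each $\pi_i$ is a bijection.
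Each $a\in A$ contributes one further term $w(a)$, either through its claw or
through the definition of $s(a)$. The last terms total
$p\gamma^2\sum_o\theta(o)\le p^2\gamma^2W$.
\end{proof}

Taking $\gamma=0$ extends Berman's bound to all $p$-matchoids.

\begin{corollary}
\label{cor:claw}
Every $p$-stable pair satisfies $w(O)\le\frac{p+1}2\,w(A)$.
\end{corollary}

\subsection{Private Elements}

To improve this bound, assume from now on that $L\ge p^2+1$, and put
\begin{equation}
\gamma=\frac1{15p^2},\qquad c=\frac45\gamma,\qquad
\kappa=(p^2+2p)\gamma^2.
\label{eq:parameters}
\end{equation}
Note that $c<0.006$. Call $a\in A$ \emph{tight} if $s(a)<c\,w(a)$.

\begin{lemma}[Tight centers]
\label{lem:private}
Every tight $a$ is the center of a claw. This claw contains an element $q$
with exactly one active slot. Moreover, $w(q)>0.9\,\theta(q)$, and
$x_i(q)<c\,\theta(q)$ for every dormant slot $(q,i)$.
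\end{lemma}

\begin{proof}
A tight element has positive weight, so we may scale the weights to make
$w(a)=1$. Since $s(a)<1$, there is a claw $B$ centered at $a$, and
$\sigma_B<c$. Let $m=|B|$. A side slot has weight $z\in[\gamma,1]$ with
$z(1-z)<c<\gamma(1-\gamma)$, so $z>1-\gamma$. Also
$\sum_{o\in B}(1-w(o))^2<c$, so the Euclidean triangle inequality gives
$w^2(B)\le(\sqrt m+\sqrt c)^2$. If there were $m$ or more side slots, then
\[
\lambda_B\ge1+m(1-2\gamma)-(\sqrt m+\sqrt c)^2
\ge1-2p\gamma-2\sqrt{pc}-c>\tfrac12,
\]
which contradicts $\sigma_B<c$. Hence there are at most $m-1$ side slots,
and so at most $2m-1$ active slots. Each of the $m$ elements has an active
slot, so some $q$ has exactly one. The remaining claims follow from
$\sigma_B<c<0.01$.
\end{proof}

Choose one such $q$ for each tight center, and call the chosen elements
\emph{private}. Let $P$ be the set of private elements, and let $P_j$ consist
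of those whose active slot is in $M_j$. For $q\in P_j$, let
$C(q)\subseteq A_j$ be the unique circuit of $M_j$ in $A_j+q$, with $q$
omitted.

If $q$ is the private element of $a$, the AM--GM inequality gives
\[
2(w(a)-w(q))\le\frac{(w(a)-w(q))^2}{c\,w(a)}+c\,w(a)\le\frac{s(a)}c+c\,w(a).
\]
If $a$ is not tight, then $w(a)\le s(a)/c$. Summing over $A$, we obtain
\begin{equation}
\sum_{q\in P}\bigl(2w(q)-\theta(q)\bigr)\ge(1-c)W-\Delta/c.
\label{eq:many}
\end{equation}

\begin{lemma}[Circuits of private elements]
\label{lem:circuit}
If $q\in P$ and $a\in C(q)$, then $\theta(q)\le\frac54w(a)$ and
$w(q)^2\le2w(a)^2$.
\end{lemma}

\begin{proof}
Let $q\in P_j$ and $t=\gamma\theta(q)$. The set $A_j-a+q$ is independent,
and $q\in F_i(t)$ for every other slot $(q,i)$. Lemmas~\ref{lem:structure}(a)
and~\ref{lem:repair} give $w(q)^2\le w(a)^2+p\gamma^2\theta(q)^2$. Therefore
$w(a)^2\ge(0.81-p\gamma^2)\theta(q)^2\ge0.64\,\theta(q)^2$. This is the first
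claim, and substituting it into the bound on $w(q)^2$ gives the second.
\end{proof}

\subsection{Refilling after a Removal}

A \emph{refill} for $Z\subseteq A$ is a family of sets $Q_j\subseteq P_j$,
one for each matroid, such that $(A_j\setminus Z)\cup Q_j$ is independent in
$M_j$. It has at most $p|Z|$ elements in total. We first give each slot of
$A$ a credit that a refill can always collect.

\begin{lemma}[Credits]
\label{lem:credit}
There are numbers $b_j(a)\ge0$, with $b_j(a)=0$ for $a\notin A_j$, such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item every $Z\subseteq A$ has a refill with
$w^2(Q_j)\ge\sum_{a\in Z}b_j(a)$ for all $j$;
\item with $b(a):=\sum_jb_j(a)$, we have
$\displaystyle\Lambda:=\sum_{a:\,w(a)>0}\frac{b(a)}{w(a)}\ge(1-c)W-\Delta/c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $j$. Insert the elements of $P_j$ into the base $A_j$ in order of
nondecreasing $\theta$. By Lemma~\ref{lem:structure}(d), the circuit created
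by $q$ contains an element of $A_j$ of weight at most $\theta(q)$, and we
remove such an element. This produces a set $K\subseteq A_j$ such that
$(A_j\setminus K)\cup P_j$ is a base and $w(K)\le\sum_{q\in P_j}\theta(q)$.

Start again from $A_j$, and now insert the elements $q_1,q_2,\ldots$ of $P_j$
in order of nonincreasing weight. Since $(A_j\setminus K)\cup P_j$ is
independent, the circuit created by $q_l$ contains some $a_l\in K$. Remove
$a_l$ and put $b_j(a_l)=w(q_l)^2$. All other values of $b_j$ are zero.

(a) For each $l$, the set
$(A_j\setminus\{a_1,\ldots,a_l\})\cup\{q_1,\ldots,q_l\}$ is a base. Hence
$\{q_1,\ldots,q_l\}$ has rank at least $|Z\cap\{a_1,\ldots,a_l\}|$ in
$M_j/(A_j\setminus Z)$. Select $Q_j$ greedily in this contraction, in index
order. It contains at least that many elements of each prefix. Since the
weights are nonincreasing, $w^2(Q_j)\ge\sum_{a\in Z}b_j(a)$.

(b) We have $b_j(a_l)>0$, so part (a) with $Z=\{a_l\}$ shows that
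$a_l\in C(q)$ for some $q\in P_j$. Thus $w(a_l)>0$ by
Lemma~\ref{lem:circuit}. Now $b_j(a_l)/w(a_l)\ge2w(q_l)-w(a_l)$. Sum over $l$
and $j$, and use the bound on $w(K)$ together with \eqref{eq:many}.
\end{proof}

The definition of a refill checks each private element in only one matroid.
The next lemma deals with its other slots.

\begin{lemma}[Compatibility]
\label{lem:compatible}
Let $(Q_j)$ be a refill for $Z$, and suppose that $t\ge\gamma w(a)$ for all
$a\in Z$. Put $Q_j^\circ=\{q\in Q_j:C(q)\subseteq H_j(t)\}$. Then:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $w(q)^2\le2t^2$ for every $q\in Q_j\setminus Q_j^\circ$;
\item $Q_j\cap U_i\subseteq F_i(t)$ whenever $i\ne j$;
\item $J_j:=(H_j(t)\setminus Z)\cup Q_j^\circ\cup F_j(t)$ is independent in
$M_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:circuit}. For (b), let
$q\in Q_j\cap U_i$. Since $(A_j\setminus Z)+q$ is independent, $C(q)$
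contains some $a\in Z$. Lemmas~\ref{lem:private} and~\ref{lem:circuit} give
$x_i(q)<c\,\theta(q)\le\frac54c\,w(a)\le t$. For (c), the set
$(H_j(t)\setminus Z)\cup Q_j^\circ$ is independent and is spanned by
$H_j(t)$, while $F_j(t)$ is independent in $M_j/H_j(t)$.
\end{proof}

Define the \emph{net cost} of $a\in A$ as $r(a):=(1+\kappa)w(a)^2-b(a)$.

\begin{lemma}[Removing one element]
\label{lem:one}
For every $a\in A$ we have $r(a)\ge0$. If $q\in P_i$ and $a\in C(q)$, then
$w(q)^2\le r(a)+b_i(a)$.
\end{lemma}

\begin{proof}
Let $(Q_j)$ be any refill for $\{a\}$, and put $t=\gamma w(a)$. By
Lemma~\ref{lem:compatible}(b) and (c), Lemma~\ref{lem:repair} applies to
$B=\bigcup_jQ_j^\circ$ and $R=\{a\}$. The refill has at most $p$ elements, so
Lemma~\ref{lem:compatible}(a) gives
\[
\sum_jw^2(Q_j)\le w(a)^2+p^2t^2+2pt^2=(1+\kappa)w(a)^2.
\]
For the first claim, use the refill from Lemma~\ref{lem:credit}(a). For the
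second, use the same refill with $Q_i$ replaced by $\{q\}$.
\end{proof}

We can now test a second kind of swap. It inserts one element of $O$, removes
the elements that block it, and refills the space that they leave.

\begin{lemma}[Insertion with a refill]
\label{lem:second}
For every $o\in O$ with $\theta(o)>0$,
\[
w(o)^2\le\sum_{i:\,(o,i)\text{ active}}
\bigl(2r(\pi_i(o))+b_i(\pi_i(o))\bigr)+p(p+1)^2\gamma^2\theta(o)^2.
\]
\end{lemma}

\begin{proof}
Let $I$ index the active slots of $o$. Put $a_i=\pi_i(o)$ for $i\in I$,
$Z=\{a_i:i\in I\}$, and $t=\gamma\theta(o)$. The elements of $Z$ have weight
at most $\theta(o)$. Take the refill for $Z$ from Lemma~\ref{lem:credit}(a),
and form $Q_j^\circ$ and $J_j$ as in Lemma~\ref{lem:compatible}. The refill
has at most $p^2$ elements, so
\begin{equation}
\sum_jw^2(Q_j^\circ)\ge\sum_{a\in Z}b(a)-2p^2t^2.
\label{eq:collected}
\end{equation}

We make room for $o$ in each matroid that contains it. If $(o,i)$ is dormant,
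then $o\in F_i(t)\subseteq J_i$ already. Let $i\in I$, and put
\[
\Pi_i=\cl\bigl((H_i(t)-a_i)\cup F_i(t)\bigr).
\]
By \eqref{eq:single}, $o\notin\Pi_i$. On the other hand,
$J_i\setminus Q_i^\circ\subseteq\Pi_i$. We drop at most one element of
$Q_i^\circ$, as follows.
\begin{itemize}[itemsep=0pt]
\item If $o\in Q_i^\circ$, drop $o$, so that it is not counted twice.
\item If $J_i+o$ contains a circuit, then this circuit contains $o$, and
therefore a second element outside $\Pi_i$. That element is in $Q_i^\circ$,
and we drop it.
\item Otherwise drop nothing.
\end{itemize}
In each case, what remains of $J_i$ is independent together with $o$. A
dropped element $q$ has $C(q)\subseteq H_i(t)$ and $q\notin\Pi_i$, so
$a_i\in C(q)$. By Lemma~\ref{lem:one}, the squared weight dropped from
$Q_i^\circ$ is at most $r(a_i)+b_i(a_i)$.

Let $B$ consist of $o$ and all elements of the sets $Q_j^\circ$ that were not
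dropped. Then $|B|\le p^2+1$. If $o$ is private, it belongs to $P_i$ for some
$i\in I$, so it is not among these remaining elements. By
Lemma~\ref{lem:compatible}(b) and (c) and the choice of dropped elements,
$(H_j(t)\setminus Z)\cup(B\cap U_j)$ is independent for every $j$.
Lemma~\ref{lem:repair} and \eqref{eq:collected} give
\[
w(o)^2+\sum_{a\in Z}b(a)-2p^2t^2-\sum_{i\in I}\bigl(r(a_i)+b_i(a_i)\bigr)
\le w^2(B)\le w^2(Z)+p(p^2+1)t^2.
\]
Finally, $w^2(Z)-\sum_{a\in Z}b(a)\le\sum_{a\in Z}r(a)\le\sum_{i\in I}r(a_i)$,
because $r\ge0$. Rearranging proves the lemma.
\end{proof}

\subsection{Combining the Pieces: The Main Theorem}
\label{sec:combine}

Recall that $\delta_p=1/(900p^2)$ and $\beta_p=(p+1)/2-\delta_p$.

\begin{theorem}[Stable pairs]
\label{thm:stable}
In a $p$-matchoid with $p\ge3$, every $(p^2+1)$-stable pair satisfies
$w(O)\le\beta_p\,w(A)$.
\end{theorem}

\begin{proof}
Suppose that $w(O)>\beta_pW$. Lemma~\ref{lem:first} shows that $W>0$ and
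\begin{equation}
\Delta\le(2\delta_p+p^2\gamma^2)W=\frac{W}{150p^2}=\frac{cW}8.
\label{eq:Delta}
\end{equation}
Hence $W-\Lambda\le(c+1/8)W\le0.131\,W$ by Lemma~\ref{lem:credit}(b).

In the sums below, $o$ ranges over the elements with $\theta(o)>0$. These
carry all the weight of $O$. Divide the inequality of Lemma~\ref{lem:second}
by $\theta(o)$ and sum over $o$. For an active slot we have
$0<w(\pi_i(o))\le\theta(o)$. Each slot of $A$ occurs at most once, and all
terms are nonnegative. Using $\sum_o\theta(o)\le pW$, we get
\begin{align*}
\sum_o\frac{w(o)^2}{\theta(o)}
&\le\sum_{a:\,w(a)>0}\frac{2p\,r(a)+b(a)}{w(a)}+p^2(p+1)^2\gamma^2W\\
&=W+(2p-1)(W-\Lambda)+\bigl(2p\kappa+p^2(p+1)^2\gamma^2\bigr)W.
\end{align*}
The last coefficient equals $(1+4/p+5/p^2)/225$, which is less than $0.02$.

By \eqref{eq:sigma}, $\sum_o(\theta(o)-w(o))^2/\theta(o)\le\Delta$. The
Cauchy--Schwarz inequality and \eqref{eq:Delta} then give
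\[
\sum_o\bigl(\theta(o)-w(o)\bigr)\le\sqrt{pW\Delta}\le\frac W{\sqrt{150p}}
<0.05\,W.
\]
Since $w(o)\le w(o)^2/\theta(o)+\theta(o)-w(o)$, it follows that
\[
w(O)\le\bigl(1.07+0.131(2p-1)\bigr)W=(0.939+0.262p)W<\beta_pW
\]
for every $p\ge3$. This is a contradiction.
\end{proof}

\begin{theorem}[Submodular maximization over $p$ matroids]
\label{thm:main}
Fix $p\ge3$ and put $\alpha_p=1/(\beta_p+1)$. Let $f$ be nonnegative,
monotone and submodular, and let $\I$ be a $p$-matchoid. For every
$\eps\in(0,1/2]$ and every $\xi$-controlled oracle, Algorithm~\ref{alg:main}
with $L=p^2+1$ returns $A\in\I$ with
\[
f(A)\ge(\alpha_p-\eps)\OPT-4k\xi.
\]
It is deterministic, evaluates only feasible sets, and runs in time
polynomial in $n$ and $1/\eps$. With $L=p$, the same holds with $2/(p+3)$ in
place of $\alpha_p$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:budget} gives the claims on queries and running time. Let
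$\beta=\beta_p$ if $L=p^2+1$, and $\beta=(p+1)/2$ if $L=p$. If $d=0$, every
feasible singleton has value at most $\xi$, so $f(\varnothing)\ge\OPT-k\xi$.
Assume that $d>0$. Since $d\le\OPT+\xi$, we have $k\eta\le\eps(\OPT+\xi)$.

\emph{The labels.} Order the current set by time of most recent insertion,
using $<$ within a swap. Let $A_{\prec a}$ be the set of predecessors of $a$.
When $a$ is inserted, \eqref{eq:offer} and monotonicity give
\begin{equation}
\ell(a)\le f(a\mid A_{\prec a})+2\xi.
\label{eq:label}
\end{equation}
Later swaps can only shrink $A_{\prec a}$, so submodularity preserves
\eqref{eq:label}. The output therefore satisfies $\ell(A)\le f(A)+2k\xi$.

\emph{A stable pair.} Let $O$ be an optimal set. Put $w(a)=\ell(a)$ for
$a\in A\setminus O$, and
\[
w(o)=\bigl\lfloor f(o\mid A\cup O_{<o})-2\xi\bigr\rfloor_\eta
\qquad(o\in O\setminus A).
\]
Telescoping gives
\begin{equation}
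w(O\setminus A)\ge f(A\cup O)-f(A)-2k\xi-k\eta.
\label{eq:telescope}
\end{equation}
Any $L$-swap with $B\subseteq O\setminus A$ offers each $o\in B$ a label of
at least $w(o)$. Indeed, both entries of the minimum in \eqref{eq:offer} are
at least $f(o\mid A\cup O_{<o})-2\xi$. This follows from submodularity, using
$d\ge f(\{o\})-\xi$ for the first entry. Since the algorithm has stopped,
$w^2(B)\le w^2(R)$ for every such swap with $R\subseteq A\setminus O$.

The restriction $|R|\le p|B|$ loses nothing. If $(A\setminus R)\cup B$ is
feasible, augmenting it from $A$ in each matroid separately shows that some
subset of $R$ of size at most $p|B|$ also suffices. Hence
$(A\setminus O,\,O\setminus A)$ is $L$-stable in the $p$-matchoid obtained by
contracting $A\cap O$. Theorem~\ref{thm:stable} or Corollary~\ref{cor:claw}
gives
\begin{equation}
w(O\setminus A)\le\beta\,\ell(A\setminus O).
\label{eq:apply}
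\end{equation}

\emph{The value.} By monotonicity, \eqref{eq:telescope} and \eqref{eq:apply},
\[
\OPT-f(A)-2k\xi-k\eta\le\beta\bigl(f(A)+2k\xi\bigr).
\]
Thus $f(A)\ge(\OPT-k\eta)/(\beta+1)-2k\xi$, and the bound on $k\eta$
completes the proof.
\end{proof}

For three matroids, $\beta_3+1=3-1/8100$. With exact values and a small fixed
$\eps$, Theorem~\ref{thm:main} therefore gives ratio $3-10^{-4}$.

\section{Offline-to-Online CMAB}

Suppose now that $f$ takes values in $[0,1]$. In each of $T$ rounds, a
learner plays a set $S\in\I$ and sees only a reward in $[0,1]$. The reward is
a fresh independent sample with mean $f(S)$. If $Y_1,\ldots,Y_T$ are the
rewards, the $\alpha$-regret is $R_\alpha(T)=\alpha T\,\OPT-\E\sum_tY_t$. We
apply the explore-then-commit reduction of \citet{Nie2023} and include the
short argument for completeness.

\begin{corollary}[Full-bandit learning under $p$ matroids]
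\label{cor:cmab}
Fix $p\ge3$ and $\alpha\in(0,\alpha_p)$. Let $Q$ be the query budget of
Lemma~\ref{lem:budget} for $L=p^2+1$ and $\eps=\alpha_p-\alpha$; it is
polynomial in $n$. For monotone submodular mean rewards over a $p$-matchoid
and $T\ge\max\{2,Q\}$, there is a learner that plays only feasible sets and
has
\[
R_\alpha(T)=O\bigl(k^{2/3}Q^{1/3}T^{2/3}\log^{1/3}T\bigr).
\]
In particular, one may take $\alpha=2/(p+3)$, and $\alpha=1/3+10^{-5}$ when
$p=3$.
\end{corollary}

\begin{proof}
Put $m=\lceil(kT/Q)^{2/3}\log^{1/3}T\rceil$ and $\xi=\sqrt{(\log T)/m}$. Run
Algorithm~\ref{alg:main}. Answer each new query by playing the queried set
$m$ times and storing the average reward. Play the output in all remaining
rounds. All these sets are feasible by Lemma~\ref{lem:budget}.

If $Qm\ge T$, the regret is at most $Qm$. Otherwise the algorithm finishes.
Given the past, each new average has error above $\xi$ with probability at
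most $2/T^2$, by Hoeffding's inequality. So all answers are within $\xi$ with
probability at least $1-2/T$. In that case, extend the answers by $f$ on the
unqueried sets. The result is a $\xi$-controlled oracle on which the
deterministic algorithm has the same execution, so Theorem~\ref{thm:main}
applies. Hence $R_\alpha(T)\le Qm+4k\xi T+2$ in all cases, which is of the
stated order.
\end{proof}

\section{Linear Objectives: a Better Ratio}

The additive $1$ in the submodular ratio pays for value shared between the
output and the optimum. For a linear objective, the only shared value comes
from common elements, and this term disappears.

\begin{theorem}[Weighted matroid intersection]
\label{thm:linear}
In the setting of Theorem~\ref{thm:main}, suppose that
$f(S)=\sum_{e\in S}v_e$ with $v_e\ge0$. With $L=p^2+1$, the output satisfies
\[
f(A)\ge(1/\beta_p-\eps)\OPT-4k\xi.
\]
With $L=p$, the same holds with $2/(p+1)$ in place of $1/\beta_p$. In
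particular, a maximum-weight common independent set of three matroids can be
approximated within ratio $2-10^{-4}$ in deterministic polynomial time.
\end{theorem}

\begin{proof}
We keep the notation of the proof of Theorem~\ref{thm:main}; the case $d=0$
is unchanged. By \eqref{eq:label},
$\ell(A\setminus O)\le f(A\setminus O)+2k\xi$. So \eqref{eq:telescope} and
\eqref{eq:apply} give
\[
f(O\setminus A)\le\beta f(A\setminus O)+2(\beta+1)k\xi+k\eta.
\]
Add $f(A\cap O)\le\beta f(A\cap O)$ and divide by $\beta$. The bound follows
from $k\eta\le\eps(\OPT+\xi)$ and $\beta\ge3/2$. For the last claim, use
$\xi=0$, $\beta_3=2-1/8100$, and a small fixed $\eps$.
\end{proof}

\begin{remark}[Comparison with the linear relaxation]
No ratio below $2$ holds relative to the intersection of the three matroid
polytopes. In three-dimensional matching, the triples $000$, $011$, $101$ and
$110$ conflict pairwise, yet giving each the value $1/2$ is fractionally
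feasible. Theorem~\ref{thm:linear} compares the output with an integral
optimum and is not subject to this gap.
\end{remark}

\section{Conclusion}

Local search on squared weights has ratio below $(p+3)/2$ for monotone
submodular objectives, and below $(p+1)/2$ for linear objectives, over any
$p\ge3$ matroids. The anchored exchange lemma makes claws available in
general matroids, and refilling with private elements gives the strict
improvement. The same algorithm tolerates adversarial oracle errors and
supports full-bandit learning with feasible actions.

We have not optimized $\delta_p$, and we do not expect it to be the true
improvement. For weighted $3$-set packing, ratios below $1.8$ are known
\citep{ThieryWard2023}. It remains open whether three general matroids admit
a comparable ratio, and whether the decomposition of
Section~\ref{sec:decomposition} extends to matroid $p$-parity.

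\end{document}
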